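\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Law}{\operatorname{Law}}

\title{A short proof that fast {\it Cl}-type delayed inhibitory feedback
makes the output of a Poisson-driven neuron non-Markov}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Vidybida has proven, for a class of spiking neuron models with Poisson input
and a delayed feedback line that resets the neuron to rest, that the output
interspike intervals form no Markov chain of finite order. We give a short
self-contained proof for the same class, based on conditioning on one interval
longer than the delay. The proof does not require the stationary regime.
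\end{abstract}

\section{Introduction}

In the ``quantal'' description of neuronal activity \cite{Stein1967}, the
stimulus is a random stream of separate impulses. If this stream is Poisson and
every spike returns the neuron to rest, then the output interspike intervals
(ISIs) are independent. Delayed feedback changes this, because an impulse still
on its way to the neuron carries information from one ISI to the next ones.

Vidybida \cite{Vidybida2018} has shown that, for the class of models with fast
inhibitory feedback recalled in Sec.~\ref{Defs}, the ISIs in the stationary
regime do not form a Markov chain of any finite order. The purpose of this
paper is a simpler proof of that theorem.

\subsection{Biological inspiration and earlier work}

Some inhibitory neurons form synapses on themselves \cite{Bacci2003}. The
chloride current opened by GABA$_a$ receptors drives the membrane towards its
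resting potential, and it is much faster than the potassium current associated
with GABA$_b$ receptors \cite{Benardo1994}. In \cite{Vidybida2018} this action
is idealized as an instantaneous and complete reset.

The absence of the Markov property was first established for the binding neuron
with threshold 2, with excitatory \cite{Vidybida2012} and with inhibitory
\cite{Kravchuk2013} feedback. Whole classes of excitatory and inhibitory models
were then treated in \cite{Vidybida2015} and \cite{Vidybida2018}, respectively.
These are the only proofs known to us, and they share one scheme. The joint
density of several short ISIs is written as an integral over the unobserved
state of the line, taken with its stationary distribution. The singularities of
this integral are classified, and one of them is found to move with the
earliest ISI.

We place one long ISI in front of the short ones. After an ISI longer than the
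delay, the state of the line is known exactly, and nothing remains to be
integrated. This property of long ISIs was noticed by Kravchuk and Vidybida
\cite[Sec.~5.1]{Kravchuk2013}. They used it for low-order conditional densities
of the binding neuron, after proving their theorem by the scheme above. In the
theory of finite-state sources, an observation that reveals the hidden state is
called a synchronizing word \cite{Travers2011}, and such words are known to
govern the Markov order \cite{James2014}. Our contribution is to show that this
idea gives the theorem of \cite{Vidybida2018} directly, for all orders and for
the whole class of models.

\section{Definitions and assumptions}\label{Defs}

The assumptions and their labels are those of \cite{Vidybida2018}.

\subsection{Neuron without feedback}

\begin{itemize}
\item Cond0: The neuron responds to its stimulus deterministically.
\item Cond1: The stimulus is a stationary Poisson process of excitatory
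impulses.
\item Cond2: Spikes can occur only at arrival times of input impulses.
\item Cond3: Every spike leaves the neuron in its resting state.
\item Cond4: The ISI has a probability density function (pdf) $p^0$, which is
bounded and continuous on $[0,\infty)$, with $p^0(0)=0$ and $p^0(t)>0$ for
$t>0$.
\end{itemize}
A neuron started at rest thus stays silent for a time $s$ with probability
\[
\mathbf{P}^0(s)=\int_s^\infty p^0(t)\,dt>0 .
\]

\subsection{Feedback line action}

\begin{itemize}
\item Prop1: An impulse takes a fixed time $\Delta>0$ to pass through the line.
\item Prop2: The line holds at most one impulse. A spike enters the line if and
only if it finds the line empty.
\item Prop3: An impulse leaving the line puts the neuron into its resting state
and has no later effect.
\end{itemize}

We start observing at a spike and denote the successive ISIs by
$T_0,T_1,\dots$ Just after a spike the line is always occupied. Let
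$S_j\in(0,\Delta]$ be the \emph{time to live} of the impulse in the line at the
beginning of $T_j$, that is, the time it still needs to reach the neuron. By
Prop1 and Prop2,
\begin{equation}\label{rec}
S_{j+1}=
\begin{cases}
S_j-T_j, & T_j<S_j,\\
\Delta, & T_j\ge S_j.
\end{cases}
\end{equation}
(The tie $T_j=S_j$ has probability zero by Cond1 and Cond2.) The initial value
$S_0$ is independent of the subsequent input and may have any distribution on
$(0,\Delta]$. The stationary regime is the special case in which all the $S_j$
have the same distribution.

\section{Results}

Write $\Law(X\mid Y)$ for the conditional distribution of $X$ given $Y$. The
sequence $(T_j)$ is a \emph{Markov chain of order at most} $n\ge0$ if, for every
$m>n$, the distribution $\Law(T_m\mid T_0,\dots,T_{m-1})$ is almost surely a
function of the last $n$ ISIs $T_{m-n},\dots,T_{m-1}$ alone (a constant, if
$n=0$).\footnote{See \cite[Ch.~2, \S6]{Doob1953} and
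\cite[Definition~1]{Vidybida2015}. We allow exceptional sets of probability
zero, and the function may depend on $m$. Both allowances weaken the property
to be disproved.}

\begin{theorem}\label{main}
Consider a neuron satisfying Cond0--Cond4, with a feedback line satisfying
Prop1--Prop3. For every distribution of $S_0$, and in particular in the
stationary regime, the sequence $T_0,T_1,\dots$ is not a Markov chain of any
finite order.
\end{theorem}

\subsection{Proof outline}

An ISI longer than $\Delta$ ends with a fresh impulse entering the line. If the
next $n+1$ ISIs have total length less than $\Delta$, then after them the time
to live is $\Delta$ minus that total. Changing the first of these $n+1$ ISIs
changes the time to live, and hence the distribution of the following ISI,
although the last $n$ ISIs stay the same.

\subsection{The proof}

\subsubsection{Distribution of an ISI for a given time to live}

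At the beginning of $T_j$ the neuron is at rest. By the strong Markov property
of the Poisson process, the input from that moment on is a Poisson process
independent of $S_0,T_0,\dots,T_{j-1}$. These variables determine $s=S_j$
through (\ref{rec}). For a time $s$ the neuron evolves as if there were no
feedback. With probability $\mathbf{P}^0(s)$ it stays silent; it is then reset
and starts again from rest, with an empty line and independent input. Hence
\begin{equation}\label{law}
\Law(T_j\mid S_0,T_0,\dots,T_{j-1})=Q_{S_j},
\end{equation}
where $Q_s$ is the distribution with the pdf\footnote{This formula and its
derivation are as in \cite[Sec.~3.2.2]{Vidybida2018}. The recursion (\ref{rec})
appears in \cite{Kravchuk2013,Vidybida2015}.}
\begin{equation}\label{pts}
p(t\mid s)=
\begin{cases}
p^0(t), & 0<t<s,\\
\mathbf{P}^0(s)\,p^0(t-s), & t\ge s.
\end{cases}
\end{equation}
By Cond4, the function $p(\cdot\mid s)$ is right-continuous on $(0,\infty)$ and
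\emph{its only zero there is $t=s$}. This has two consequences.
\begin{itemize}
\item[(A)] \emph{If $s\ne s'$, then $Q_s\ne Q_{s'}$.} Indeed, two
right-continuous pdfs of the same distribution coincide everywhere, so they
have the same zeros.
\item[(B)] \emph{The vector $(T_0,\dots,T_k)$ falls with positive probability
into any Borel subset of $(0,\infty)^{k+1}$ of positive Lebesgue measure.}
Indeed, for each value of $S_0$, the pdf of this vector is the product of the
successive conditional pdfs (\ref{pts}), which is positive almost everywhere.
\end{itemize}

\subsubsection{A long ISI reveals the state of the line}

For $k\ge0$, consider the nonempty open set
\[
U_k=\{(t_0,\dots,t_k)\in(0,\infty)^{k+1}:\ t_0>\Delta,\ \
t_1+\dots+t_k<\Delta\}.
\]
Let $(T_0,\dots,T_k)\in U_k$. Since $T_0>\Delta\ge S_0$, the recursion
(\ref{rec}) gives $S_1=\Delta$, and then $S_{k+1}=\Delta-T_1-\dots-T_k$. This
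value does not involve $S_0$. Therefore $S_0$ can be dropped from the condition
in (\ref{law}), and almost surely on this event
\begin{equation}\label{key}
\Law(T_{k+1}\mid T_0,\dots,T_k)=Q_{\Delta-T_1-\dots-T_k}.
\end{equation}

\subsubsection{Dependence on $t_1$ cannot be removed}

Suppose that $(T_j)$ is a Markov chain of order at most $n$, and take $k=n+1$.
The left-hand side of (\ref{key}) is then almost surely of the form
$K(T_2,\dots,T_{n+1})$. By (B), the equality
\[
Q_{\Delta-t_1-t_2-\dots-t_{n+1}}=K(t_2,\dots,t_{n+1})
\]
holds at Lebesgue-almost every point of $U_{n+1}$. By Fubini's theorem, it holds
at two points which differ in the coordinate $t_1$ only. At these two points
the right-hand sides are equal, while the left-hand sides are different by (A).
This contradiction proves Theorem~\ref{main}. \hfill$\Box$

\section{Discussion and Conclusions}

The proof rests on two facts: a long ISI reveals the time to live, and different
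times to live give different distributions of the next ISI. Several steps of
\cite{Vidybida2018} become unnecessary. These are the decomposition of the
stationary distribution of the time to live into an atom and a regular part,
the calculation of joint pdfs by integration over $n+2$ subdomains, and the
analysis of discontinuities in the resulting terms and in their quotient.
Boundedness of $p^0$ is not used either.

The condition $p^0(0)=0$ cannot simply be omitted. For a neuron which fires at
every input impulse, $p^0$ is exponential, the pdf (\ref{pts}) does not depend
on $s$, and the ISIs are independent.

Convergence to a stationary regime is assumed in \cite{Vidybida2018}, and is
proven in \cite{Shchur2021} under an additional restriction on $p^0$ and
$\Delta$. Theorem~\ref{main} does not depend on this question, since it covers
every initial distribution.

The Appendix contains two complements, neither of which is needed for
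Theorem~\ref{main}.

\appendix

\section{Appendix}

\subsection{A single additional ISI}

We have disproved the Markov property of order $n$ at $m=n+2$, whereas the
calculation in \cite{Vidybida2018} disproves it at $m=n+1$. That finer fact
also follows from (\ref{key}).

\begin{proposition}
Under the assumptions of Theorem~\ref{main}, there is no $n\ge0$ for which
$\Law(T_{n+1}\mid T_0,\dots,T_n)$ is almost surely a function of
$T_1,\dots,T_n$ alone.
\end{proposition}

\noindent{\it Proof.}
Suppose that it equals $K(T_1,\dots,T_n)$, and put $R=\Delta-T_1-\dots-T_n$. By
(\ref{key}) and (B), we have $K(t_1,\dots,t_n)=Q_{\Delta-t_1-\dots-t_n}$ almost
everywhere on $U_n$. Neither side involves $t_0$, and the ISIs have a joint
pdf. Hence $K(T_1,\dots,T_n)=Q_R$ almost surely on $\{R>0\}$, whether or not
$T_0>\Delta$.

Put $\mu=\Law(S_{n+1}\mid T_0,\dots,T_n)$. By (\ref{law}), almost surely on
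$\{R>0\}$,
\[
\int Q_s\,\mu(ds)=Q_R .
\]
Evaluate both sides on $[R,R+\varepsilon]$, divide by $\varepsilon$, and let
$\varepsilon\downarrow0$. Right-continuity of (\ref{pts}) and Fatou's lemma give
\[
\int p(R\mid s)\,\mu(ds)\le p(R\mid R)=0 .
\]
Since $p(R\mid s)>0$ for $s\ne R$, it follows that $S_{n+1}=R$ almost surely on
$\{R>0\}$. But the event $T_0+\dots+T_n<S_0$ has positive probability, by (B)
applied to each fixed value of $S_0$. On this event
$0<S_{n+1}=S_0-T_0-\dots-T_n<R$, a contradiction. \hfill$\Box$

\subsection{Leaky integrate-and-fire neuron with threshold 2}

Take the example from the Appendix of \cite{Vidybida2018}: a leaky
integrate-and-fire neuron with relaxation time $\tau$ and threshold $V_0$,
receiving impulses of height $h$ at rate $\lambda$, where
\[
h<V_0<2h,\qquad \Delta<\tau\log\frac{h}{V_0-h}.
\]
Within a time $\Delta$ from rest, the neuron without feedback fires exactly when
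it receives its second impulse. Thus
$\mathbf{P}^0(u)=e^{-\lambda u}(1+\lambda u)$ for $0\le u\le\Delta$. Let
$(t_0,\dots,t_k)\in U_k$ and $\sigma=t_1+\dots+t_k$. Then (\ref{pts}) and
(\ref{key}) give
\[
\Pr(T_{k+1}>\Delta\mid t_0,\dots,t_k)
=\mathbf{P}^0(\Delta-\sigma)\,\mathbf{P}^0(\sigma)
=e^{-\lambda\Delta}\bigl(1+\lambda\Delta+\lambda^2\sigma(\Delta-\sigma)\bigr).
\]
For every $k\ge1$, this is a nonconstant polynomial in $t_1$.

\end{document}
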